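\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ang}[1]{\langle#1\rangle}

\title{The worst-case number of deep cuts in nonlinear binary optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bui, Lin and Loxton proved that their cutting plane algorithm for problems in $n$ binary variables has at most $2^{n-N}$ iterations at which the optimality gap exceeds $\sqrt N$ times the norm of the gradient. We show that the worst-case number of such iterations is $2^{n-\Theta(\sqrt{nN})}$ for $N\le n/4$, and that it is polynomial in $n$ exactly when $N\ge n/4-O(\sqrt n)$. The upper bounds need no additional hypothesis and also count feasibility cuts. The lower bounds hold for smooth concave objectives on the full cube. The same estimates describe the total number of iterations needed to reach a given accuracy under linear constraints.
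\end{abstract}

\section{Introduction}

Let $K\subset\R^n$ be a polytope and let $f,g_1,\ldots,g_m:\R^n\to\R$ be differentiable. We study the problem
\begin{equation}\tag{NP}\label{NP}
\begin{aligned}
\max\quad & f(x)\\
\text{s.t.}\quad & g_j(x)\le0,\quad j=1,\ldots,m,\\
& x\in K\cap\cube .
\end{aligned}
\end{equation}
Methods that replace the nonlinear functions by a growing family of tangent planes go back to Cheney and Goldstein \cite{CG} and Kelley \cite{Kel}. Their discrete versions include \emph{outer approximation} \cite{DG} and the \emph{extended cutting plane method} \cite{WP}. On binary problems they terminate finitely, but they may enumerate all binary points \cite{HBO}. More generally, the oracle complexity of convex problems with $n$ integer variables is $\Omega(2^n)$ when the slopes in those variables are unrestricted \cite{BJKM}. A better guarantee must therefore take the depth of the cuts into account.

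Bui, Lin and Loxton \cite{BLL} obtained such a guarantee without assuming convexity.\footnote{Numbering and comparisons refer to the 2022 preprint. We have not consulted the journal version \cite{BLL2}.} For a feasible iterate $x^k$, they divide the optimality gap of $x^k$ by $\norm{\nabla f(x^k)}$ and call the quotient $\delta_k$. Their iteration bound \cite[Theorem 3]{BLL} says that, for $N\in\{1,\ldots,n\}$, at most $2^{n-N}$ iterations satisfy $\delta_k>\sqrt N$. Later work strengthens the cuts by local search \cite{BD}, and we know of no improvement of this bound.

The proof in \cite{BLL} observes that these iterates form a binary code of minimum distance greater than $N$, and then derives the Singleton bound. One can substitute any stronger bound on codes, such as the linear programming bounds \cite{MRRW} or their recent improvements (see \cite{AG,Barg}). This route is limited by the Gilbert--Varshamov codes, which have at least $2^{n-n\mathrm H(N/n)}$ words for $N\le n/2$, where $\mathrm H$ is the binary entropy. We use more information: a deep cut separates its iterate from the \emph{convex hull} of all later iterates.

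Let $W(n,N)$ be the worst-case number of iterations with $\delta_k>\sqrt N$, where $N>0$ may now be real. Our main result (Theorems~\ref{T:upper} and~\ref{T:lower}) is
\begin{equation}\label{main}
2^{\,n-15\sqrt{nN}}\ \le\ W(n,N)+1\ \le\ 16nN\cdot2^{\,n-2\sqrt{nN}},\qquad \frac1n\le N\le\frac n4 .
\end{equation}
Thus the saving in the exponent is of order $\sqrt{nN}$ instead of $N$. The upper bound is below $2^{n-N}$ as soon as $nN\ge49$. Since $\mathrm H(p)<2\sqrt p$ for $p>0$, it is also, for fixed $N/n$, exponentially smaller than anything that pairwise distances can give. Near and above $N=n/4$ the behaviour changes:
\begin{enumerate}
\item if $N=(1-\gamma)n/4$ with $0<\gamma<1$, then
\[
\gamma^2n/8\le\ln\bigl(W(n,N)+1\bigr)\le4\gamma^2n\ln(2/\gamma)+17\ln(n+1);
\]
\item $W(n,N)$ is polynomially bounded if and only if $N\ge n/4-O(\sqrt n)$;
\item if $N>n/4$, then $W(n,N)<16N/(4N-n)$, a bound depending only on $N/n$.
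\end{enumerate}
We do not determine the best constant in the exponent of \eqref{main}, nor whether the factor $\ln(2/\gamma)$ is needed.

Sequences in which each point is far from the convex hull of its successors are, up to reversal, the \emph{convexly separated} sequences of Artstein, Milman, Szarek and Tomczak-Jaegermann \cite{AMST}, who also noted their relevance to separation oracles. Their estimates allow constant factors in the logarithm of the length, so they do not detect the saving in \eqref{main}. Our upper bounds adapt Plotkin's argument \cite{Plo} and the first linear programming bound \cite{MRRW} to such sequences. The lower bound in \eqref{main} needs a different idea, because the natural construction from codes loses a factor $\log(n/N)$ in the saving.

Section~\ref{S:method} recalls the algorithm and reduces the iteration count to a geometric quantity. Section~\ref{S:conv} proves the upper bounds. Section~\ref{S:worst} proves the lower bounds and treats the total number of iterations. Section~\ref{S:ex} gives an example with $N\ge n/4$.

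\section{Basic methodology}\label{S:method}

We use the setting of \cite{BLL}, with $n\ge2$. Let $C\ne\emptyset$ be the feasible set of \eqref{NP}, and put $\overline C:=(K\cap\cube)\setminus C$ and $f^*:=\max_Cf$. For a differentiable function $\varphi$, write
\[
h_\varphi(x,y):=\varphi(y)+\ang{\nabla\varphi(y),x-y}.
\]
Let $J(y)$ be the set of indices $j$ maximizing $g_j(y)$. For $A_1\subset C$ and $A_2\subset\overline C$, let $\Gamma_{A_1,A_2}$ consist of the pairs $(x,\theta)\in(K\cap\cube)\times\R$ that satisfy the optimality cuts and the feasibility cuts
\[
\theta\le h_f(x,y)\quad(y\in A_1),\qquad h_{g_j}(x,y)\le0\quad(y\in A_2,\ j\in J(y)).
\]

\begin{condition}\label{con}
$\max\{\theta:(x,\theta)\in\Gamma_{C,\overline C}\}=f^*$.
\end{condition}

This is the hypothesis of \cite[Theorem 3]{BLL}. It holds when $f$ is concave and the $g_j$ are convex, and in several nonconvex situations \cite[Section 4]{BLL}.

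\begin{algorithm}[cutting plane method]\label{alg}
Choose $\eps\ge0$ and $x^0\in C$. For $k=1,2,\ldots$:
\begin{enumerate}
\item put $C_k:=\{x^0,\ldots,x^{k-1}\}\cap C$ and $\overline C_k:=\{x^0,\ldots,x^{k-1}\}\cap\overline C$;
\item let $(x^k,\theta^k)$ maximize $\theta$ over $\Gamma_{C_k,\overline C_k}$;
\item stop if $\theta^k\le\eps+\max\{f(x^l):l\le k,\ x^l\in C\}$.
\end{enumerate}
\end{algorithm}

The \emph{depth} of iteration $k\ge0$ is
\[
\delta_k:=\frac{f^*-f(x^k)}{\norm{\nabla f(x^k)}}\quad\text{if }x^k\in C,\qquad
\delta_k:=\max_{j\in J(x^k)}\frac{g_j(x^k)}{\norm{\nabla g_j(x^k)}}\quad\text{if }x^k\in\overline C,
\]
where a quotient with zero denominator is read as $0$. Only the first case is counted in \cite{BLL}. We define $W(n,N)$ as the largest number of indices $k$ with $\delta_k>\sqrt N$, over all instances in dimension $n$ satisfying Condition~\ref{con} and all runs of Algorithm~\ref{alg}. Our lower bounds use only feasible iterates, so all results remain true if only those are counted.

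\begin{definition}
Let $N>0$. A sequence $y^1,\ldots,y^t\in\cube$ is \emph{$N$-separated} if there are vectors $u^1,\ldots,u^t$ of Euclidean norm at most $1$ with
\begin{equation}\label{sep}
\ang{u^k,y^l-y^k}>\sqrt N\qquad\text{whenever }k<l.
\end{equation}
A set $S\subset\cube$ is \emph{$N$-isolated} if each $y\in S$ has a vector $u^y$ of norm at most $1$ with $\ang{u^y,z-y}>\sqrt N$ for all $z\in S\setminus\{y\}$. Let $T(n,N)$ be the largest length of an $N$-separated sequence, and $U(n,N)$ the largest size of an $N$-isolated set.
\end{definition}

Both notions are special cases of those in \cite{AMST}. Subsequences of an $N$-separated sequence are $N$-separated, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{hull}
\norm{y^k-c}^2>N\qquad\text{for all }c\in\conv\{y^l:l>k\}.
\end{equation}

\begin{proposition}\label{P:red}
$W(n,N)+1\le T(n,N)$.
\end{proposition}

\begin{proof}
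By Condition~\ref{con}, there is $x^*$ with $(x^*,f^*)\in\Gamma_{C,\overline C}$. This pair is feasible in every subproblem, so $\theta^l\ge f^*$ for all $l\ge1$. Suppose $\delta_k>\sqrt N$, and let $y$ be either $x^*$ or an iterate $x^l$ with $l>k$.

If $x^k\in C$, then $f^*\le h_f(y,x^k)$, and we put $u:=\nabla f(x^k)/\norm{\nabla f(x^k)}$. If $x^k\in\overline C$, take an index $j$ attaining $\delta_k$. Then $h_{g_j}(y,x^k)\le0$, and we put $u:=-\nabla g_j(x^k)/\norm{\nabla g_j(x^k)}$. In both cases $\ang{u,y-x^k}\ge\delta_k>\sqrt N$. Hence the iterates of depth greater than $\sqrt N$, followed by $x^*$, form an $N$-separated sequence.
\end{proof}

Below, $\one$ is the all-ones vector, and $d_H(x,y)=\norm{x-y}^2$ is the Hamming distance between binary points. For real $r\ge0$, we write $V(n,r):=\sum_{0\le s\le r}\binom ns$.

\section{Convergence results}\label{S:conv}

\subsection{Convergence rate}

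We begin with cuts whose depth exceeds the circumradius $\sqrt n/2$ of the cube. The next estimate is a variant of the core-set bound of B\u adoiu and Clarkson \cite{BC} for enclosing balls. We prove it by a weighted form of Plotkin's averaging.

\begin{lemma}\label{L:plotkin}
If $s\ge1$ and $4N>s$, then $T(s,N)+1\le16N/(4N-s)$.
\end{lemma}

\begin{proof}
Let $z^1,\ldots,z^t$ be an $N$-separated sequence in $\{0,1\}^s$, listed in reverse order. Put
\[
\omega_k:=\frac{k(k+1)}2,\qquad c^k:=\frac1{\omega_k}\sum_{i=1}^ki\,z^i,\qquad v_k:=\sum_{i=1}^ki\,\norm{z^i-c^k}^2 .
\]
For $k\ge2$, the update formula for a weighted variance and \eqref{hull} give
\[
v_k-v_{k-1}=\frac{k\,\omega_{k-1}}{\omega_k}\norm{z^k-c^{k-1}}^2\ge\frac{k(k-1)}{k+1}N\ge(k-2)N .
\]
Since $v_1=0\ge-N$, summation yields $v_t\ge(\omega_t-2t)N$. The weighted mean minimizes the weighted sum of squared distances, so
\[
v_t\le\sum_{i=1}^ti\,\norm{z^i-\tfrac12\one}^2=\omega_t\,s/4 .
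\]
Therefore $1-4/(t+1)\le s/(4N)$, which is the claim.
\end{proof}

For shallower cuts we pass to a random face of the cube. Restricting the vectors $u^k$ to the free coordinates of the face shortens most of them, and so increases the depth.

\begin{lemma}\label{L:short}
For $s\in\{1,\ldots,n\}$ and $0<\alpha<1$,
\[
T(n,N)\le\frac{2^{n-s}}{1-\alpha}\;T\Bigl(s,\frac{\alpha nN}s\Bigr).
\]
\end{lemma}

\begin{proof}
Let $y^k,u^k$ ($1\le k\le t$) satisfy \eqref{sep}. Choose an $s$-element set $I\subset\{1,\ldots,n\}$ uniformly at random, and denote restriction to $I$ by a subscript. Call $k$ \emph{good} if $\norm{u^k_I}^2\le s/(\alpha n)$. The expectation of $\norm{u^k_I}^2$ is at most $s/n$. By Markov's inequality, each $k$ is good with probability at least $1-\alpha$.

Fix $I$ with at least $(1-\alpha)t$ good indices. For at least $(1-\alpha)t\,2^{s-n}$ of them, the points $y^k$ have the same coordinates outside $I$. If $k<l$ are two such indices, then $\tilde u^k:=\sqrt{\alpha n/s}\;u^k_I$ has norm at most $1$, and
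\[
\ang{\tilde u^k,y^l_I-y^k_I}=\sqrt{\alpha n/s}\;\ang{u^k,y^l-y^k}>\sqrt{\alpha nN/s}.
\]
The restricted points thus form an $(\alpha nN/s)$-separated sequence in $\{0,1\}^s$.
\end{proof}

\begin{theorem}\label{T:upper}
We have
\[
W(n,N)+1\le T(n,N)\le
\begin{cases}
16nN\cdot2^{\,n-2\sqrt{nN}}&\text{if }1/n\le N\le n/4,\\[2pt]
32N/(4N-n+1)&\text{if }N\ge n/4,\\[2pt]
16N/(4N-n)-1&\text{if }N>n/4.
\end{cases}
\]
\end{theorem}

\begin{proof}
The left inequality is Proposition~\ref{P:red}, and the third bound is Lemma~\ref{L:plotkin}. At least half the points of any sequence share their last coordinate. Hence $T(n,N)\le2T(n-1,N)$, and Lemma~\ref{L:plotkin} gives the second bound.

For the first bound, put $\tau:=2\sqrt{nN}\in[2,n]$. We must show that $T(n,N)\le4\tau^22^{n-\tau}$. If $\tau\le4$, then $4\tau^2\ge16\ge2^\tau$, and $T(n,N)\le2^n$ suffices. Otherwise, let
\[
s:=\lfloor\tau\rfloor-2,\qquad\beta:=\tau-s\in[2,3),\qquad\alpha:=s/\tau .
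\]
Then $\alpha nN/s=\tau/4$ and $1-\alpha=\beta/\tau$. Lemma~\ref{L:plotkin} gives $T(s,\tau/4)\le4\tau/\beta$. By Lemma~\ref{L:short},
\[
T(n,N)\le2^{n-s}\,\frac{4\tau^2}{\beta^2}=4\tau^22^{n-\tau}\,\frac{2^\beta}{\beta^2}\le4\tau^22^{n-\tau},
\]
because $2^\beta\le\beta^2$ on $[2,4]$.
\end{proof}

\subsection{Convergence rate near the threshold}

For $N=(1-\gamma)n/4$, Theorem~\ref{T:upper} gives an exponent of order $\gamma n$. We now reduce it to $\gamma^2n\ln(2/\gamma)$. The linear programming method for codes controls symmetric sums over pairs of points, whereas \eqref{hull} depends on the order of the points. Gaussian elimination connects the two.

For a sequence $y^1,\ldots,y^t$ and a symmetric $t\times t$ matrix $P$, put
\[
\mathcal E(P):=\frac12\sum_{k,l}P_{kl}\norm{y^k-y^l}^2 .
\]

\begin{lemma}\label{L:elim}
Let $y^1,\ldots,y^t$ be $N$-separated, with $t\ge2$. Let $P$ be symmetric, with positive entries, unit row sums and eigenvalues $1=\mu_1>\mu_2\ge\cdots\ge\mu_t$. Then
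\[
\mathcal E(P)\ge N\Bigl(t-1-\ln t+\sum_{i=2}^t\ln(1-\mu_i)\Bigr).
\]
\end{lemma}

\begin{proof}
The matrix $M:=I-P$ is symmetric, with negative off-diagonal entries and zero row sums, and $\mathcal E(P)=\sum_{k,l}M_{kl}\ang{y^k,y^l}$. Let $p_1:=M_{11}>0$. The point $c^1:=-\sum_{l>1}(M_{1l}/p_1)y^l$ lies in $\conv\{y^l:l>1\}$. Completing the square gives
\[
\mathcal E(P)=p_1\norm{y^1-c^1}^2+\sum_{k,l>1}M'_{kl}\ang{y^k,y^l},\qquad M'_{kl}:=M_{kl}-\frac{M_{k1}M_{1l}}{p_1}.
\]
The matrix $M'$ is again symmetric, with negative off-diagonal entries and zero row sums. We repeat this step until the $1\times1$ zero matrix remains. This produces pivots $p_k>0$ and points $c^k\in\conv\{y^l:l>k\}$. By \eqref{hull} and the inequality $p\ge1+\ln p$,
\[
\mathcal E(P)=\sum_{k<t}p_k\norm{y^k-c^k}^2\ge N\sum_{k<t}p_k\ge N\Bigl(t-1+\ln\prod_{k<t}p_k\Bigr).
\]
The product of the pivots is the leading principal minor of $M$ of order $t-1$. Since the kernel of $M$ is spanned by $\one$, its adjugate is $t^{-1}\prod_{i\ge2}(1-\mu_i)\,\one\one^T$. The minor therefore equals $t^{-1}\prod_{i\ge2}(1-\mu_i)$.
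\end{proof}

We next need a matrix with small $\mathcal E$ and small trace. We take the kernel of the first linear programming bound, in the Fourier form of Navon and Samorodnitsky \cite{NS}, and rescale it to have unit row sums as in \cite{MO}.

\begin{lemma}\label{L:kernel}
Let $r\in\{1,\ldots,n\}$ and $\lambda:=\sqrt{r(n-r+1)}$. For any $y^1,\ldots,y^t\in\cube$, there is a symmetric positive semidefinite matrix $Q$, with nonnegative entries and unit row sums, such that
\[
\tr Q\le\sqrt{t\,V(n,r)}\qquad\text{and}\qquad\mathcal E(Q)\le(n-\lambda)t/4 .
\]
\end{lemma}

\begin{proof}
For $v\in\cube$, let $|v|$ be the number of ones in $v$, and let $\chi_v(x):=(-1)^{\ang{v,x}}$. Define $\phi(v):=\sqrt{n-r+1}$ if $|v|=r-1$, $\phi(v):=\sqrt r$ if $|v|=r$, and $\phi(v):=0$ otherwise. If $A$ is the adjacency operator of the cube, then $A\phi=\lambda\phi$ on these two layers, and $A\phi\ge0$ elsewhere. Put $\Phi:=\sum_v\phi(v)\chi_v$. Since $n-2|x|=\sum_i(-1)^{x_i}$,
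\[
(n-\lambda-2|x|)\,\Phi(x)=\sum_v(A\phi-\lambda\phi)(v)\,\chi_v(x).
\]
Nonnegative combinations of characters are closed under multiplication. Hence both $F(x):=\Phi(x)^2/\Phi(0)^2$ and $(n-\lambda-2|x|)F(x)$ are such combinations. By Cauchy--Schwarz, the coefficient of $\chi_0$ in $F$ is
\[
\sum_v\phi(v)^2\Big/\Bigl(\sum_v\phi(v)\Bigr)^2\ge1/V(n,r).
\]
Write $F_{kl}:=F(y^k\oplus y^l)$, where $\oplus$ is addition modulo $2$. Then $F_{kl}\ge0$ and $F_{kk}=1$. As $\chi_v(y^k\oplus y^l)=\chi_v(y^k)\chi_v(y^l)$, every $a\in\R^t$ satisfies
\begin{equation}\label{psd}
\sum_{k,l}a_ka_lF_{kl}\ge\frac{(\sum_ka_k)^2}{V(n,r)},\qquad
\sum_{k,l}a_ka_lF_{kl}\bigl(n-\lambda-2\norm{y^k-y^l}^2\bigr)\ge0 .
\end{equation}

On $(0,\infty)^t$, the function $\frac12\sum_{k,l}a_ka_lF_{kl}-\sum_k\ln a_k$ is at least $\sum_k(a_k^2/2-\ln a_k)$, so it attains its minimum. At a minimizer $a$, we have $a_k\sum_lF_{kl}a_l=1$ for all $k$. The matrix $Q_{kl}:=a_kF_{kl}a_l$ is thus nonnegative with unit row sums, and it is positive semidefinite by \eqref{psd}. Since $a_k^2=Q_{kk}\le1$, the first inequality in \eqref{psd} gives $\tr Q\le\sum_ka_k\le\sqrt{t\,V(n,r)}$. The second gives the bound on $\mathcal E(Q)$.
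\end{proof}

\begin{theorem}\label{T:near}
If $N=(1-\gamma)n/4$ with $0<\gamma<1$, then
\[
\ln\bigl(W(n,N)+1\bigr)\le\ln T(n,N)\le4\gamma^2n\ln(2/\gamma)+17\ln(n+1).
\]
\end{theorem}

\begin{proof}
Take an $N$-separated sequence of length $t\ge2$. Let $r:=\lceil2(\gamma n+2)^2/n\rceil$ and $V:=V(n,r)$. We first show that
\begin{equation}\label{tV}
t\le(n+1)^4\,V .
\end{equation}
If $r>n/2$, this follows from $V\ge2^{n-1}$. Otherwise,
\[
n\ge\lambda:=\sqrt{r(n-r+1)}\ge\sqrt{rn/2}\ge\gamma n+2=n-4N+2 .
\]
Take $Q$ from Lemma~\ref{L:kernel}, and put $P:=(1-\frac1n)Q+\frac1{nt}\one\one^T$. If $\bar y$ is the mean of the sequence, then $\mathcal E(\one\one^T/t)=\sum_k\norm{y^k-\bar y}^2\le nt/4$. Hence
\[
\mathcal E(P)\le\bigl(n-(1-\tfrac1n)\lambda\bigr)\frac t4\le(n-\lambda+1)\frac t4\le Nt-\frac t4 .
\]
On the orthogonal complement of $\one$, the eigenvalues $\nu_i$ of $Q$ lie in $[0,1]$, and those of $P$ are $\mu_i=(1-1/n)\nu_i$. Concavity of the logarithm gives $\ln(1-\mu_i)\ge-\nu_i\ln n$. By Lemma~\ref{L:elim},
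\[
\mathcal E(P)\ge N\bigl(t-1-\ln t-\sqrt{tV}\ln n\bigr).
\]
Comparing the two estimates and using $1+\ln t\le2\sqrt t$, we obtain $t/(4N)\le(2+\ln n)\sqrt{tV}$. Since $4N\le n$ and $2+\ln n\le n+1$, this proves \eqref{tV}.

Finally, $r\le2\gamma^2n+13$, and $V(n,\rho)\le\xi^{-\rho}(1+\xi)^n$ for $0<\xi\le1$. Taking $\xi=\gamma^2$ gives
\[
V\le V(n,13)\,V(n,2\gamma^2n)\le(n+1)^{13}\,\gamma^{-4\gamma^2n}\,e^{\gamma^2n}.
\]
The theorem follows from \eqref{tV}, because $1\le4\ln2$.
\end{proof}

\section{Worst-case instances and extensions}\label{S:worst}

\subsection{From isolated sets to concave objectives}

Every isolated set can be forced on Algorithm~\ref{alg}. The proof is a resisting oracle argument in the manner of Nemirovski and Yudin \cite{NY}. Here a \emph{tie-breaking rule} is any deterministic rule that selects a maximizer in step~2 from $K$ and the iterates and cuts generated so far.

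\begin{proposition}\label{P:inst}
Let $S$ be $N$-isolated with $|S|\ge2$, let $K$ be any polytope containing $S$, and let there be no nonlinear constraints. Fix a starting point, a tie-breaking rule and $\eps\in[0,\sqrt N]$. Then there is a concave $C^\infty$ objective for which Algorithm~\ref{alg} visits every point of $S$, with depth greater than $\sqrt N$ at all but one of them. If $K=\conv S$, the objective can be taken $1$-Lipschitz. In particular,
\[
U(n,N)\le W(n,N)+1 .
\]
\end{proposition}

\begin{proof}
Choose $\delta$ with $\sqrt N<\delta<\ang{u^y,z-y}$ for all distinct $y,z\in S$. Note that $\delta<\sqrt n$. For $y\in C=K\cap\cube$, define the affine function
\[
\ell_y(x):=\begin{cases}\ang{u^y,x-y}-\delta,&y\in S,\\ 2\sqrt n\,\bigl(2\ang{\one-2y,x-y}-1\bigr),&y\notin S.\end{cases}
\]
Let $x\ne y$ be points of $C$. Since $\ang{\one-2y,x-y}=d_H(x,y)$, we have $\ell_y(x)>0$ unless $y\in S$ and $x\notin S$. In that case $\ell_y(x)>-2\sqrt n=\ell_x(x)$. Also $\ell_x(x)\le-\delta$ for every $x\in C$. Consequently, for $z\in S$, the concave function
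\[
\min\Bigl\{0,\ \min_{y\in C\setminus\{z\}}\ell_y\Bigr\}
\]
equals $0$ near $z$, and equals $\ell_y$ near each $y\in C\setminus\{z\}$. Let $f_z$ be its convolution with a smooth even probability density of sufficiently small support. Then $f_z$ is smooth and concave, so Condition~\ref{con} holds, and $f_z$ has the same local descriptions. Its unique maximizer on $C$ is $z$. The depth at $y\in S\setminus\{z\}$ is $\delta/\norm{u^y}>\sqrt N$. If $K=\conv S$, then $C=S$ and $f_z$ is $1$-Lipschitz.

Consider the run on $f_z$. We always have $\theta^k\ge0$, while $f_z\le-\delta<-\eps$ on $C\setminus\{z\}$. So the run can neither stop nor repeat a point before it visits $z$. Let $k(z)<\infty$ be the time of that visit, and choose $z\in S$ with $k(z)$ largest.

For $y\in S\setminus\{z\}$, the functions $f_y$ and $f_z$ agree near all points of $C\setminus\{y,z\}$. Their runs therefore coincide up to and including the first visit to $\{y,z\}$. If this visit were to $z$, we would have $k(y)>k(z)$. Hence the run on $f_z$ visits every $y\in S\setminus\{z\}$ before $z$.
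\end{proof}

\subsection{A multiscale construction}

The choice $u^y=(\one-2y)/\sqrt n$ shows that
\begin{equation}\label{code}
\text{every code of minimum distance greater than $\sqrt{nN}$ is $N$-isolated.}
\end{equation}
By the Hamming bound, such a code has at most $2^n/V(n,\sqrt{nN}/2)$ words. This is $2^{n-\Omega(\sqrt{nN}\log(n/N))}$ for $4/n\le N\le n/4$, so these codes are too small to prove \eqref{main}.

We will allow two points to be much closer, provided that they lie on a common Hamming sphere of small radius. Half of the coordinates in which they differ then belong to a small set, on which $u^y$ can afford large entries. The spheres are produced by ball carving at a sequence of scales, a technique from metric Ramsey theory \cite{MN,NT}.

\begin{lemma}\label{L:carve}
Let $0<\eta<1$ and $\kappa\ge0$. Every $X\subset\cube$ has a subset $X'$ with $|X'|\ge(1-\eta)\eta^\kappa|X|$ that can be partitioned into clusters such that:
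\begin{enumerate}
\item[(a)] the points of each cluster have the same Hamming distance, at most $\eta n$, from some centre in $\cube$;
\item[(b)] points in different clusters have Hamming distance greater than $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r\in\{0,\ldots,n\}$ maximize $\eta^r\binom nr$. If $r\ge1$, comparison with $r-1$ gives $r\le\eta(n-r+1)$. Thus $r\le\eta n$ in all cases. Moreover,
\[
V(n,r+\kappa)\le\binom nr\sum_{s\le r+\kappa}\eta^{r-s}\le\binom nr\frac{\eta^{-\kappa}}{1-\eta}.
\]
For $c\in\cube$, let $\Sigma_c$ be the Hamming sphere of radius $r$ about $c$, and let $B_c$ be the closed Hamming ball of radius $r+\kappa$. For any nonempty $Y\subset\cube$,
\[
\sum_c|Y\cap\Sigma_c|=\binom nr|Y|,\qquad\sum_c|Y\cap B_c|=V(n,r+\kappa)\,|Y| .
\]
Hence some $c$ satisfies $|Y\cap\Sigma_c|\ge(1-\eta)\eta^\kappa|Y\cap B_c|>0$.

Start with $Y=X$. Choose such a centre $c$, declare $Y\cap\Sigma_c$ a cluster, replace $Y$ by $Y\setminus B_c$, and continue until $Y$ is empty. The union of the clusters has the required size, and (a) holds. All later clusters lie outside $B_c$, so (b) follows from the triangle inequality.
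\end{proof}

\begin{theorem}\label{T:lower}
If $N\ge1/n$, then $W(n,N)+1\ge U(n,N)\ge2^{\,n-15\sqrt{nN}}$.
\end{theorem}

\begin{proof}
Let $d:=\sqrt{nN}\ge1$, and set
\[
\eta_j:=256^{-j},\qquad\kappa_1:=\frac{5d}4,\qquad\kappa_{j+1}:=\frac{2d}{8^j}\qquad(j\ge1).
\]
The sequence $\kappa_j$ decreases to $0$. Let $j_0$ be the largest index with $\kappa_{j_0}\ge1$. Starting from $X_0:=\cube$, obtain $X_j\subset X_{j-1}$ and its clusters from Lemma~\ref{L:carve} with parameters $\eta_j,\kappa_j$, for $j=1,\ldots,j_0$. Put $S:=X_{j_0}$.

We have $\prod_j(1-\eta_j)\ge1-\sum_j\eta_j\ge254/255$ and
\[
\sum_{j\ge1}8j\kappa_j=10d+16d\sum_{j\ge2}j\,8^{1-j}=\Bigl(10+\frac{240}{49}\Bigr)d<14.9\,d .
\]
Since $d\ge1$, it follows that $|S|\ge\frac{254}{255}\,2^{n-14.9d}\ge2^{n-15d}$.

It remains to show that $S$ is $N$-isolated. Fix $y\in S$. For $1\le j\le j_0$, let $c^j$ be the centre of the cluster of $X_j$ that contains $y$. Put $H_j:=\{i:y_i\ne c^j_i\}$, so that $|H_j|\le256^{-j}n$. Define
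\[
w_i:=\max\bigl(\{4/5\}\cup\{8^j:i\in H_j\}\bigr),\qquad u^y_i:=\frac{(1-2y_i)\,w_i}{\sqrt n}.
\]
Then
\[
\norm{u^y}^2\le\frac{16}{25}+\sum_{j\ge1}\frac{64^j}{256^j}=\frac{16}{25}+\frac13<1 .
\]
Let $z\in S\setminus\{y\}$ and $D:=\{i:y_i\ne z_i\}$. Since $\ang{u^y,z-y}=n^{-1/2}\sum_{i\in D}w_i$, we need $\sum_{i\in D}w_i>d$.

\textbf{Case 1.} $|D|>\kappa_1$. Then $\sum_{i\in D}w_i\ge\frac45|D|>d$.

\textbf{Case 2.} $1\le|D|\le\kappa_1$. Choose $j\le j_0$ with $\kappa_{j+1}<|D|\le\kappa_j$. By (b), the points $y$ and $z$ lie in the same cluster of $X_j$. By (a),
\[
0=d_H(z,c^j)-d_H(y,c^j)=|D\setminus H_j|-|D\cap H_j| .
\]
Thus $|D\cap H_j|=|D|/2$, and $\sum_{i\in D}w_i\ge8^j|D|/2>8^j\kappa_{j+1}/2=d$.

This proves the bound on $U(n,N)$, and Proposition~\ref{P:inst} transfers it to $W(n,N)$.
\end{proof}

Theorems~\ref{T:upper} and~\ref{T:lower} prove \eqref{main}. We may take $K=[0,1]^n$ in Proposition~\ref{P:inst}, so the lower bound holds for smooth concave maximization over the full cube, whatever the starting point and the tie-breaking rule.

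\subsection{The threshold for polynomial growth}

When $N$ is close to $n/4$, classical codes give better lower bounds through \eqref{code}.

\begin{proposition}\label{P:codes}
\begin{enumerate}
\item[(a)] If $N=(1-\gamma)n/4$ with $0<\gamma<1$, then $U(n,N)\ge e^{\gamma^2n/8}$.
\item[(b)] If $p\ge1$ is an integer, $n\ge(2p)^4$ and $0<N\le n/4-4p\sqrt n$, then $U(n,N)\ge n^{p/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\sqrt{nN}\le n/4+N$, it suffices by \eqref{code} to find codes of minimum distance greater than $n/4+N$.

(a) Here $n/4+N=n/2-\gamma n/4$. A maximal code has at least $2^n/V(n,n/2-\gamma n/4)$ words. By Hoeffding's inequality, this is at least $e^{\gamma^2n/8}$.

(b) We juxtapose dual BCH codes. Let $q$ be a power of $2$, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. The Weil--Carlitz--Uchiyama bound \cite{CU} states that
\[
\Bigl|\sum_{\xi\in\mathbb F_q}(-1)^{\operatorname{Tr}G(\xi)}\Bigr|\le(\deg G-1)\sqrt q
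\]
for every polynomial $G$ over $\mathbb F_q$ of odd degree. Suppose $q\ge\sqrt n$, so that $\sqrt q\ge2p$. Then the words
\[
\bigl(\operatorname{Tr}(a_1\xi+a_2\xi^3+\cdots+a_p\xi^{2p-1})\bigr)_{\xi\in\mathbb F_q},\qquad a\in\mathbb F_q^p,
\]
have mutual distances at least $q/2-(p-1)\sqrt q>0$, and there are $q^p\ge n^{p/2}$ of them.

Write $n$ as a sum of distinct powers of $2$, and split the coordinates into blocks of these sizes. The blocks of size less than $\sqrt n$ have total size less than $2\sqrt n$; fill them with zeros. For each other block, list $\lceil n^{p/2}\rceil$ of the above words, and concatenate the words that have the same position in the lists. The block sizes satisfy $\sum\sqrt q\le\sqrt n/(1-2^{-1/2})<4\sqrt n$. The minimum distance is therefore at least
\[
n/2-\sqrt n-4(p-1)\sqrt n>n/2-4p\sqrt n\ge n/4+N.\qedhere
\]
\end{proof}

\begin{corollary}\label{C:poly}
Let $(N_n)$ be a sequence of positive numbers. Then $W(n,N_n)$ is bounded by a polynomial in $n$ if and only if there is $b>0$ such that $N_n\ge n/4-b\sqrt n$ for all $n$.
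\end{corollary}

\begin{proof}
If such a $b$ exists, apply Theorem~\ref{T:near} with $\gamma=4b/\sqrt n$ for large $n$, and use that $T(n,N)$ is nonincreasing in $N$. Otherwise, for every $p$, there are infinitely many $n$ with $N_n\le n/4-4p\sqrt n$. For all large such $n$, Propositions~\ref{P:inst} and~\ref{P:codes}(b) give $W(n,N_n)+1\ge n^{p/2}$.
\end{proof}

\begin{remark}
For codes, polynomial bounds at distance $n/2-O(\sqrt n)$ are known \cite{BN,PMP}. By \eqref{code}, removing the factor $\ln(2/\gamma)$ from Theorem~\ref{T:near} would show that binary codes of relative distance $1/2-\gamma$ have asymptotic rate $O(\gamma^2)$. As far as we know, that question is open.
\end{remark}

\subsection{Total number of iterations}

The depths $\delta_k$ involve the unknown value $f^*$. For linear constraints and a positive tolerance, the same estimates bound the whole run in terms of the data.

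\begin{corollary}\label{C:total}
Let $\eps,L>0$ and $N:=\eps^2/L^2$. Let $R$ be the largest number of subproblems that Algorithm~\ref{alg} solves with tolerance $\eps$, over all instances with only linear constraints and with $\norm{\nabla f}\le L$ on $C$. Then $U(n,N)-1\le R\le T(n,N)$. In particular, if $1/\sqrt n\le\eps/L\le\sqrt n/2$, then
\[
2^{\,n-15\eps\sqrt n/L}-1\ \le\ R\ \le\ \frac{16n\eps^2}{L^2}\,2^{\,n-2\eps\sqrt n/L}.
\]
The lower bound holds for smooth concave $L$-Lipschitz objectives. Under Condition~\ref{con}, the best iterate at termination has value at least $f^*-\eps$.
\end{corollary}

\begin{proof}
Suppose that the algorithm does not stop at steps $1,\ldots,t-1$. For $0\le k<l\le t-1$, the cut at $x^k$ and the failed stopping test at step $l$ give
\[
\ang{\nabla f(x^k),x^l-x^k}\ge\theta^l-f(x^k)>\eps .
\]
Hence $x^0,\ldots,x^{t-1}$ is $N$-separated, with $u^k=\nabla f(x^k)/L$, and $t\le T(n,N)$. For the lower bound, which is trivial if $U(n,N)=1$, apply Proposition~\ref{P:inst} to a largest $N$-isolated set $S$, with $K=\conv S$ and tolerance $\sqrt N$. Then multiply the objective and the tolerance by $L$. The last assertion follows from $\theta^k\ge f^*$.
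\end{proof}

\begin{remark}
The last paragraph of the proof of Proposition~\ref{P:inst} applies to any deterministic method that learns $f$ only through values and gradients at feasible points, such as the hybrid scheme of \cite{BD}. On one of the instances above, such a method must evaluate at least $U(n,N)-1$ points before it evaluates an $\eps$-optimal one. So no method of this kind has a worst-case saving in the exponent of larger order than $\eps\sqrt n/L$. These Lipschitz instances use $K=\conv S$, which may have exponentially many facets.
\end{remark}

\section{Example: Simplex codes}\label{S:ex}

We finish by testing the last two bounds of Theorem~\ref{T:upper}. Let $q\ge4$ be a power of $2$ such that $q-1$ divides $n$. The simplex code has $q$ words of length $q-1$, at mutual distance $q/2$. Repeating each word $n/(q-1)$ times gives, by \eqref{code}, a set that is $N$-isolated for every
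\[
N<N^{(q)}:=\frac n4\Bigl(\frac q{q-1}\Bigr)^2 .
\]
On the other hand, $16N^{(q)}/(4N^{(q)}-n)=4q^2/(2q-1)<2q+2$. For $N$ slightly below $N^{(q)}$, Proposition~\ref{P:inst} and Theorem~\ref{T:upper} therefore give
\[
q\le W(n,N)+1\le2q .
\]
If $n+1$ is a power of $2$, the choice $q=n+1$ also gives $n+1\le W(n,n/4)+1\le8n$. In these dimensions, the count at the threshold is linear in $n$. Table~\ref{tab} compares the old and new upper bounds for $n=1000$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$N$&$10$&$40$&$250$&$300$\\
\midrule
\cite[Theorem 3]{BLL}&$2^{990}$&$2^{960}$&$2^{750}$&$2^{700}$\\
Theorem~\ref{T:upper}&$2^{818}$&$2^{620}$&$7999$&$22$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the number of iterations with $\delta_k>\sqrt N$, for $n=1000$.}\label{tab}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{AG} O. Alrabiah and V. Guruswami, Binary code rate bounds via classical--quantum channels, arXiv:2608.09347 (2026).
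\bibitem{AMST} S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann, On convexified packing and entropy duality, \emph{Geom. Funct. Anal.} 14 (2004); arXiv:math/0407238.
\bibitem{BC} M. B\u adoiu and K. L. Clarkson, Smaller core-sets for balls, \emph{Proc. 14th ACM--SIAM Symposium on Discrete Algorithms} (2003).
\bibitem{Barg} A. Barg, Comments on the recent improvements of the MRRW bounds, arXiv:2609.01860 (2026).
\bibitem{BN} A. Barg and D. Nogin, Spectral approach to linear programming bounds on codes, \emph{Probl. Inf. Transm.} 42 (2006); arXiv:cs/0512025.
\bibitem{BJKM} A. Basu, H. Jiang, P. Kerger and M. Molinaro, Information complexity of mixed-integer convex optimization, arXiv:2308.11153 (2023).
\bibitem{BD} H. T. Bui and A. De Marchi, Cutting plane methods with gradient-based heuristics, arXiv:2511.00520 (2025).
\bibitem{BLL} H. T. Bui, Q. Lin and R. Loxton, Cutting plane algorithms for nonlinear binary optimization, arXiv preprint (March 2022).
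\bibitem{BLL2} H. T. Bui, R. Loxton and Q. Lin, On cutting plane algorithms for nonlinear binary optimization, \emph{SIAM J. Optim.} 35 (2025), 1364--1392.
\bibitem{CU} L. Carlitz and S. Uchiyama, Bounds for exponential sums, \emph{Duke Math. J.} 24 (1957), 37--41.
\bibitem{CG} E. W. Cheney and A. A. Goldstein, Newton's method for convex programming and Tchebycheff approximation, \emph{Numer. Math.} 1 (1959), 253--268.
\bibitem{DG} M. A. Duran and I. E. Grossmann, An outer-approximation algorithm for a class of mixed-integer nonlinear programs, \emph{Math. Program.} 36 (1986), 307--339.
\bibitem{HBO} H. Hijazi, P. Bonami and A. Ouorou, An outer-inner approximation for separable mixed-integer nonlinear programs, \emph{INFORMS J. Comput.} 26 (2014), 31--44.
\bibitem{Kel} J. E. Kelley, The cutting-plane method for solving convex programs, \emph{J. Soc. Indust. Appl. Math.} 8 (1960), 703--712.
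\bibitem{MO} A. W. Marshall and I. Olkin, Scaling of matrices to achieve specified row and column sums, \emph{Numer. Math.} 12 (1968), 83--90.
\bibitem{MRRW} R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch, New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities, \emph{IEEE Trans. Inform. Theory} 23 (1977), 157--166.
\bibitem{MN} M. Mendel and A. Naor, Ramsey partitions and proximity data structures, \emph{J. Eur. Math. Soc.} 9 (2007), 253--275.
\bibitem{NT} A. Naor and T. Tao, Scale-oblivious metric fragmentation and the nonlinear Dvoretzky theorem, \emph{Israel J. Math.} 192 (2012), 489--504.
\bibitem{NS} M. Navon and A. Samorodnitsky, Linear programming bounds for codes via a covering argument, \emph{Discrete Comput. Geom.} 41 (2009); arXiv:math/0702425.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
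\bibitem{PMP} J. C.-J. Pang, H. Mahdavifar and S. S. Pradhan, New bounds on the size of binary codes with large minimum distance, arXiv:2202.03472 (2022).
\bibitem{Plo} M. Plotkin, Binary codes with specified minimum distance, \emph{IRE Trans. Inform. Theory} 6 (1960), 445--450.
\bibitem{WP} T. Westerlund and F. Pettersson, An extended cutting plane method for solving convex MINLP problems, \emph{Comput. Chem. Eng.} 19 (1995), 131--136.
\end{thebibliography}
\end{document}
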